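# Frozen Coprimeness and Arbitrarily Fast Scheduling: Complete Reachability and Preview Stabilization of Discrete-Time LPV Input-Output Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The direct realization of a linear parameter-varying (LPV) input-output (IO) model is known to be reachable along *some* scheduling signal if the model is coprime and well-posed at one frozen point. Controller design needs a guarantee for *every* scheduling signal. This paper determines when frozen tests provide it, for compact scheduling sets and with no bound on the scheduling rate.

Suppose that the scheduling enters through at most as many scalar channels as there are inputs, and that the associated system matrix has full normal row rank and nonresonant zeros. It is shown that 1) reachability at all frozen points is then equivalent to reachability along all signals, and 2) the infimal decay rate attainable with finite preview of the scheduling equals the largest modulus of a frozen unreachable eigenvalue. An exact test is also given for resonant zeros.

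For affine models with equal input and output lags, 1) and 2) hold for almost every model if and only if there are fewer scheduling variables than inputs, or equally many and a single output. For affine single-input single-output models with rational data and semialgebraic scheduling sets, complete reachability is decidable with one scheduling variable and undecidable with two.

## 1 Introduction

Discrete-time LPV-IO models are difference equations whose coefficients depend on a measured scheduling signal $p$. They are a standard outcome of LPV identification [2]. Storing past inputs and outputs turns such a model into a state-space realization with the same scheduling dependence.

Kon, Tóth, van de Wijdeven, Heertjes and Oomen [1] proposed this direct realization for analysis and design. They showed that it is always reconstructible, and that it is structurally reachable if one frozen model is coprime and well-posed. Structural reachability concerns one favorable scheduling signal, whereas a controller has to cope with all of them. The corresponding property, complete reachability, is defined in [1] but established there only for finite impulse response models.

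Frozen properties are classically transferred to varying signals by assuming slow variation [3]. Several other tools apply without that assumption:

- For finite scheduling sets, reachability along all signals is decidable [4], and controllers with preview can be found from a hierarchy of matrix inequalities [5].
- For polytopic models there are Lyapunov-based stabilizability tests [6].
- If only the zero pattern of the matrices is known, there are exact combinatorial criteria [7].
- The scheduling channels can be treated as unknown inputs of the dual system [8], which requires the associated zeros to be absent or stable.

These results leave open whether a given model that is coprime at every frozen point can lose reachability through fast variation of $p$.

The main contribution is to show that, for a sharply delimited class, this requires an arithmetic resonance between finitely many zeros, which may be arbitrarily unstable. The class includes the affine single-input single-output (SISO) models with one scheduling variable. The contribution has three parts.

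- **C1** Under a rank condition on the scheduling channels, complete reachability and the optimal decay rate with finite preview are characterized exactly. Without resonance, both reduce to frozen tests (Section 4).
- **C2** For affine models with equal lags, the dimensions in which the frozen tests are almost always exact are determined (Section 5).
- **C3** For affine SISO models on semialgebraic scheduling sets, complete reachability is shown to be decidable for one scheduling variable and undecidable for two (Sections 4 and 5).

Several ideas are borrowed. Section 3 combines the duality between stabilization and observability inequalities [9] with a standard receding-horizon estimate [10]. The passage to dominant modes and their torus comes from termination analysis of linear loops [11, 12]. The case of fewer scheduling variables than inputs is a counterpart, within a finite-dimensional model class, of the generic observability theorem in [13].

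**Notation.** $\|\cdot\|$ is the Euclidean or induced norm, $\mathbb T$ is the unit circle, and $p^{(l)}$ is the $l$-th component of $p$. Transposition does not conjugate. The supremum of an empty set of moduli is $0$. "Almost every" refers to Lebesgue measure on the model coefficients.

## 2 Problem Formulation

Consider the model

$$
y_k=-\sum_{i=1}^{n_a}A_i(p_k)y_{k-i}+\sum_{i=0}^{n_b-1}B_i(p_k)u_{k-i},\tag{1}
$$

with $y_k\in\mathbb R^{n_y}$, $u_k\in\mathbb R^{n_u}$, $n_a\ge1$ and $n_b\ge2$. The scheduling signal is any sequence in a nonempty compact set $\mathbb P\subset\mathbb R^{n_p}$, and $A_i,B_i$ are continuous. The model is *affine* if these functions are affine. It has *equal lags* if $n_a=n_b-1$.

The direct realization has state $x_k=(y_{k-1},\dots,y_{k-n_a},u_{k-1},\dots,u_{k-n_b+1})\in\mathbb R^{n_x}$ and reads

$$
x_{k+1}=\mathcal F(p_k)x_k+\mathcal G(p_k)u_k,\qquad
[\mathcal F(p)\;\;\mathcal G(p)]=[F\;\;G]+EW(p).\tag{2}
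$$

Here the constant matrix $[F\;\;G]$ shifts the stored samples and stores $u_k$, $E=[I_{n_y}\;\;0]^\top$, and

$$W=[-A_1\;\cdots\;-A_{n_a}\;\;B_1\;\cdots\;B_{n_b-1}\;\;B_0].$$

Over $N$ steps, $x_N=\Phi_Nx_0+\mathcal R_N(u_0,\dots,u_{N-1})$. The transition matrix $\Phi_N$ and the reachability matrix $\mathcal R_N$ depend on $p_0,\dots,p_{N-1}$.

Call $\sigma\in\mathbb C$ a *frozen unreachable eigenvalue* if $[\mathcal F(q)-\sigma I\;\;\mathcal G(q)]$ loses row rank for some $q\in\mathbb P$. Put

$$
\mathcal A(\sigma;q)=I+\sum_iA_i(q)\sigma^{-i},\qquad \mathcal B(\sigma;q)=\sum_iB_i(q)\sigma^{-i}.
$$

By the proof of [1, Theorem 3], rank is lost at $\sigma\ne0$ exactly when $\operatorname{rank}[\mathcal A\;\;\mathcal B](\sigma;q)<n_y$, which is a failure of coprimeness. It is lost at $\sigma=0$ exactly when $\operatorname{rank}[A_{n_a}(q)\;\;B_{n_b-1}(q)]<n_y$. The model is *well-posed* if the latter occurs for no $q\in\mathbb P$.

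**Definition 1.** Realization (2) is *frozen reachable* if it has no frozen unreachable eigenvalue. It is *completely reachable* if, for some $N$, $\operatorname{rank}\mathcal R_N=n_x$ on all of $\mathbb P^N$. The largest modulus of a frozen unreachable eigenvalue is denoted by $\rho_{\rm fr}$.

**Definition 2.** A rate $\rho>0$ is *attainable with finite preview* if there are $h\in\mathbb N$, $c>0$ and a continuous matrix function $K$ such that

$$
u_k=K(p_k,\dots,p_{k+h})x_k\tag{3}
$$

gives $\|x_k\|\le c\rho^k\|x_0\|$ for all $k\ge 0$, all $x_0$ and all scheduling signals. The infimum of these rates is denoted by $\rho_*$.

Controller (3) is itself an IO model with the same lags as the plant. Preview is available when, for instance, $p$ is a planned position. Exponential stabilization with finite preview is possible exactly when $\rho_*<1$, and all frozen models are stabilizable exactly when $\rho_{\rm fr}<1$.

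The goal is to determine when

$$
\text{complete reachability}\iff\text{frozen reachability},\qquad\text{and}\qquad\rho_*=\rho_{\rm fr}.\tag{4}
$$

## 3 Hidden Trajectories

This section expresses complete reachability and $\rho_*$ through one dual object.

**Definition 3.** A *hidden trajectory* of length $N\le\infty$ consists of vectors $\xi_j\in\mathbb R^{n_x}$ with $\xi_0\neq0$ and points $q_j\in\mathbb P$ such that

$$
\xi_{j+1}=\mathcal F(q_j)^\top\xi_j,\qquad\mathcal G(q_j)^\top\xi_j=0,\qquad0\le j<N.\tag{5}
$$

For finite $N$ and $p_k=q_{N-1-k}$, equations (5) say that $\mathcal R_N^\top\xi_0=0$ and $\xi_N=\Phi_N^\top\xi_0$.

**Lemma 4.** Realization (2) is completely reachable if and only if it has no infinite hidden trajectory. An infinite hidden trajectory that reaches zero exists if and only if the model is not well-posed.

*Proof.* Complete reachability fails exactly when hidden trajectories of every finite length exist. Normalize $\|\xi_0\|=1$. Compactness and a diagonal subsequence then give an infinite one, and the converse follows by truncation.

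If a trajectory reaches zero, its last nonzero vector annihilates $[\mathcal F(q_j)\;\;\mathcal G(q_j)]$. Conversely, such an annihilator followed by zeros is a hidden trajectory. ∎

**Lemma 5.** Let $\rho_{\rm h}$ be the supremum of $\limsup_j\|\xi_j\|^{1/j}$ over all infinite hidden trajectories. Then $\rho_*=\rho_{\rm h}\ge\rho_{\rm fr}$.

*Proof.* Let $v\neq0$ be a left annihilator of $[\mathcal F(q)-\sigma I\;\;\mathcal G(q)]$. The real and imaginary parts of $\sigma^jv$ solve (5) with $q_j=q$. Hence $\rho_{\rm h}\ge\rho_{\rm fr}$.

Let $\rho$ be attainable and take an infinite hidden trajectory. For any $N$, use $p_k=q_{N-1-k}$ for $k<N$, and $x_0=\xi_N$. Every input gives $\xi_0^\top x_N=\|\xi_N\|^2$. Thus $\|\xi_N\|\le c\rho^N\|\xi_0\|$, and $\rho_*\ge\rho_{\rm h}$.

It remains to attain a given $\rho>\rho_{\rm h}$. Scaling $x_k$ and $u_k$ by $\rho^{-k}$ reduces this to $\rho=1>\rho_{\rm h}$.

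*Step 1: for some $N$, every hidden trajectory of length $N$ satisfies $\|\xi_N\|\le\frac12\|\xi_0\|$.* Otherwise there is a violating trajectory for each $N$. Fix $\tau\in(\rho_{\rm h},1)$, put $a_j=\tau^{-j}\|\xi_j\|>0$, and let $i$ minimize $a_j$ over $0\le j\le N$. With $b=\max(2,\tau^{-1}\max_q\|\mathcal F(q)\|)$,

$$
\tfrac12\tau^{-N}a_0<a_N\le b^{N-i}a_i\le b^{N-i}a_0.
$$

Hence $N-i\to\infty$. Along a subsequence, the normalized tails starting at $i$ converge to an infinite hidden trajectory with $\|\xi_j\|\ge\tau^j$. This contradicts $\tau>\rho_{\rm h}$.

*Step 2: a uniform cost bound.* At any point of $\mathbb P^N$, put $U=-\mathcal R_N^\dagger\Phi_N$. Then $\Phi_N+\mathcal R_NU=\Pi\Phi_N$, where $\Pi$ is the orthogonal projector onto $\ker\mathcal R_N^\top$. By Step 1 this matrix has norm at most $\frac12$.

The same $U$ gives norm at most $\frac34$ on a neighborhood of that point, so finitely many matrices $U$ serve all of $\mathbb P^N$. Apply them block after block. This yields $\gamma\ge1$ such that every $x_0$ and every scheduling signal admit an input with

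$$
\sum_{k\ge0}\big(\|x_k\|^2+\|u_k\|^2\big)\le\gamma\|x_0\|^2.
$$

*Step 3: feedback.* Choose $h+1\ge2\gamma^2$ and define

$$
V(x_0;p_0,\dots,p_h)=\min_{u_0,\dots,u_h}\ \sum_{k=0}^{h}\big(\|x_k\|^2+\|u_k\|^2\big)+\|x_{h+1}\|^2.
$$

Then $\|x_0\|^2\le V\le\gamma\|x_0\|^2$. The minimizer is unique, linear in $x_0$ and continuous in $p$. Its first input defines $K$.

On the optimal trajectory, some $j\in\{1,\dots,h+1\}$ has $\|x_j\|^2\le\gamma\|x_0\|^2/(h+1)$. Following that trajectory from $x_1$ to $x_j$ and then using Step 2 gives

$$
V(x_1;p_1,\dots,p_{h+1})\le V(x_0;p_0,\dots,p_h)-\|x_0\|^2+\gamma\|x_j\|^2\le V(x_0;p_0,\dots,p_h)-\tfrac12\|x_0\|^2.
$$

So $V$ decreases in closed loop, and $\|x_k\|\le\sqrt\gamma\,\|x_0\|$, as required. ∎

The lower bound in this proof holds for every input. Nonlinear control and knowledge of the entire scheduling signal therefore cannot improve on $\rho_*$.

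Hidden trajectories also have an IO description. Partition $\xi_j=(\alpha_{1,j},\dots,\alpha_{n_a,j},\beta_{1,j},\dots,\beta_{n_b-1,j})$ like the state, and put $\lambda_j=\alpha_{1,j}$. With out-of-range blocks set to zero, (5) reads

$$
\alpha_{i,j+1}=\alpha_{i+1,j}-A_i(q_j)^\top\lambda_j,\quad
\beta_{i,j+1}=\beta_{i+1,j}+B_i(q_j)^\top\lambda_j,\quad
0=\beta_{1,j}+B_0(q_j)^\top\lambda_j.
$$

For $j\ge n:=\max(n_a,n_b-1)$, back substitution expresses $\xi_j$ linearly in $\lambda_{j-1},\dots,\lambda_{j-n}$ and gives

$$
\lambda_j+\sum_{i=1}^{n_a}A_i(q_{j-i})^\top\lambda_{j-i}=0,\qquad
\sum_{i=0}^{n_b-1}B_i(q_{j-i})^\top\lambda_{j-i}=0.\tag{6}
$$

Conversely, the same expressions turn any solution of (6) with $\lambda_n\ne0$ into a hidden trajectory starting at index $n$.

## 4 Complete Reachability

This section establishes C1. Suppose that the scheduling enters through $r$ scalar channels:

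$$
[\mathcal F(p)\;\;\mathcal G(p)]=[\mathcal F_0\;\;\mathcal G_0]+L\Delta(p)[C\;\;D],\qquad
\Delta=\operatorname{diag}(\delta_1,\dots,\delta_r),\tag{7}
$$

with real constant matrices and continuous $\delta_a:\mathbb P\to\mathbb R$. The functions $\delta_a$ may be nonlinear or repeated. An affine model $W=W_0+\sum_lp^{(l)}W_l$ admits (7) with $r=\sum_{l\geq1}\operatorname{rank}W_l$.

**Definition 6.** Decomposition (7) is *regular* if

$$
S(\sigma)=\begin{bmatrix}\mathcal F_0-\sigma I&\mathcal G_0\\C&D\end{bmatrix}
$$

has full row rank for some $\sigma$. This requires $r\le n_u$. The finitely many points where the rank drops are then the *scheduling zeros*. The set of those with modulus $\rho>0$ is denoted by $Z_\rho$.

Introduce the cone

$$
\mathcal K=\{(\xi,\mu)\in\mathbb R^{n_x+r}:\ \mu=\Delta(q)L^\top\xi\text{ for some }q\in\mathbb P\}.
$$

Since $\mathbb P$ is compact, $\mathcal K$ is closed, and $\|\mu\|$ is at most a constant times $\|\xi\|$ on $\mathcal K$. Solutions of (5) correspond to sequences $\zeta_j=(\xi_j,\mu_j)\in\mathcal K$ that satisfy

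$$
\xi_{j+1}=\mathcal F_0^\top\xi_j+C^\top\mu_j,\qquad0=\mathcal G_0^\top\xi_j+D^\top\mu_j.\tag{8}
$$

The scheduling does not appear in (8). Under regularity, these equations leave no signal free, so all hidden trajectories, for all scheduling signals, solve one autonomous time-invariant system.

For nonempty $Z_\rho$, let $\omega=(\sigma/\rho)_{\sigma\in Z_\rho}$, and let $T_\rho$ be the closure of the componentwise powers $\omega^j$, $j\ge0$. This is a compact group, and each of its points is a limit of $\omega^j$ along a sequence $j\to\infty$.

**Definition 7.** A number $\rho>0$ is a *hidden radius* if there are vectors $v_\sigma\in\ker S(\sigma)^\top$, $\sigma\in Z_\rho$, not all zero and with $v_{\bar\sigma}=\overline{v_\sigma}$, such that

$$
f(t):=\sum_{\sigma\in Z_\rho}t_\sigma v_\sigma\in\mathcal K\qquad\text{for all }t\in T_\rho.\tag{9}
$$

**Theorem 8.** Let (7) be regular. Then $\rho_*$ is the largest hidden radius, or $0$ if there is none. Realization (2) is completely reachable if and only if the model is well-posed and has no hidden radius.

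*Proof.* Let $\rho$ be a hidden radius. The sequence $\zeta_j=\sum_\sigma\sigma^jv_\sigma=\rho^jf(\omega^j)$ solves (8) and lies in $\mathcal K$. The time average of $\|f(\omega^j)\|^2$ is $\sum_\sigma\|v_\sigma\|^2>0$, so $\limsup_j\|\xi_j\|^{1/j}=\rho$. In particular $\xi_0\neq0$, and this is an infinite hidden trajectory.

Conversely, take an infinite hidden trajectory that never reaches zero. Equations (8) state that $S(\mathsf s)^\top\zeta=0$, where $\mathsf s$ is the forward shift. Choose $n_x+r$ rows of $S^\top$ whose determinant $d$ is not identically zero. Multiplication by their adjugate gives $d(\mathsf s)\zeta=0$. Hence, for large $j$,

$$
\zeta_j=\sum_{\sigma\ne0}\sigma^jg_\sigma(j),
$$

with finitely many vector polynomials $g_\sigma$, not all zero, and $g_{\bar\sigma}=\overline{g_\sigma}$. The sequences $j^m\sigma^j$ are linearly independent. Substitution in (8) therefore shows that the leading coefficient of each nonzero $g_\sigma$ lies in $\ker S(\sigma)^\top$.

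Let $\rho$ be the largest modulus that occurs, and let $m$ be the largest degree that occurs at this modulus. For $\sigma\in Z_\rho$, let $v_\sigma$ be the coefficient of $j^m$ in $g_\sigma$. Then $v_\sigma\in\ker S(\sigma)^\top$ and

$$
j^{-m}\rho^{-j}\zeta_j-f(\omega^j)\to0.
$$

The first term lies in the closed cone $\mathcal K$. Letting $\omega^j\to t$ gives (9). Thus $\rho$ is a hidden radius, and $\limsup_j\|\xi_j\|^{1/j}\le\rho$. Both claims now follow from Lemmas 4 and 5. ∎

Theorem 8 replaces a search over all scheduling signals by a test on finitely many circles. The next step is to show that, without a resonance, (9) forces a frozen cancellation.

**Definition 9.** A regular decomposition is *nonresonant* if every nonempty $Z_\rho$ is either a single real number or a set $\{\rho e^{\pm\mathrm i\theta_1},\dots,\rho e^{\pm\mathrm i\theta_m}\}$ with $\pi,\theta_1,\dots,\theta_m$ linearly independent over $\mathbb Q$.

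**Lemma 10.** Let $\nu(w)=\operatorname{Re}\sum_la_lw_l$ and $\mu(w)=\operatorname{Re}\sum_lb_lw_l$ on $\mathbb T^m$, with $\nu\not\equiv0$. If $\mu$ vanishes wherever $\nu$ does, then $\mu=\kappa\nu$ for some $\kappa\in\mathbb R$.

*Proof.* Rotate the variables so that all $a_l$ are real. Then $\nu$ vanishes at all $2^m$ points with $w_l=\pm\mathrm i$. So does $\mu$, which forces all $b_l$ to be real. Both functions are now linear forms in $(\operatorname{Re}w_l)_l$, which ranges over $[-1,1]^m$. The second form vanishes on the kernel of the first and is therefore a multiple of it. ∎

**Theorem 11.** If (7) is regular and nonresonant, then (4) holds.

*Proof.* Complete reachability implies frozen reachability, and $\rho_*\ge\rho_{\rm fr}$. By Theorem 8, it suffices to show that each hidden radius $\rho$ is the modulus of a frozen unreachable eigenvalue.

Write $v_\sigma=(\xi_\sigma,\mu_\sigma)$ for the vectors in (9). It is enough to find a single $q\in\mathbb P$ with

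$$
\mu_\sigma=\Delta(q)L^\top\xi_\sigma\qquad\text{for all }\sigma\in Z_\rho.\tag{10}
$$

Indeed, any $v_\sigma\ne0$ then has $\xi_\sigma\ne0$, and $S(\sigma)^\top v_\sigma=0$ becomes $\xi_\sigma^\top[\mathcal F(q)-\sigma I\;\;\mathcal G(q)]=0$.

If $Z_\rho$ is a single real number, (10) is (9) at $t=1$.

Otherwise, Kronecker's theorem gives $T_\rho=\{(w,\bar w):w\in\mathbb T^m\}$. Write $f=(\xi(w),\mu(w))$ and $\nu(w)=L^\top\xi(w)$. By (9), each component $\mu_a$ vanishes wherever $\nu_a$ does. Let $J$ be the set of channels $a$ with $\nu_a\not\equiv0$. Lemma 10 gives $\mu_a=\kappa_a\nu_a$ for $a\in J$, while $\mu_a\equiv\nu_a\equiv0$ for $a\notin J$.

Choose $w^\circ$ at which none of the nonzero trigonometric polynomials $\nu_a$, $a\in J$, vanishes. By (9) there is $q\in\mathbb P$ with $\mu(w^\circ)=\Delta(q)\nu(w^\circ)$. Hence $\delta_a(q)=\kappa_a$ for $a\in J$, and so $\mu(w)=\Delta(q)\nu(w)$ for every $w$. Comparing Fourier coefficients gives (10). ∎

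The mechanism is easiest to see for one channel $\delta(p)=p$ and one pair of zeros $\rho e^{\pm\mathrm i\theta}$. If $\mu_\sigma=\kappa L^\top\xi_\sigma\neq0$, the only signals that can hide this pair are

$$
q_j=\operatorname{Re}\kappa-\operatorname{Im}\kappa\,\tan(j\theta+\varphi).
$$

For irrational $\theta/\pi$, such a signal is constant or unbounded. A compact scheduling set leaves only the constant one.

Under the hypotheses of Theorem 11, frozen reachability thus allows every positive decay rate, however fast $p$ varies. A bound on the scheduling rate would not improve the infimal decay rate, because constant signals satisfy every such bound.

For affine models, the scheduling zeros can be read from the IO coefficients. Use (7) with $L=[E\;\cdots\;E]$, $\Delta=\operatorname{diag}(p^{(1)}I,\dots,p^{(n_p)}I)$, and $[C\;\;D]$ the stack of $W_1,\dots,W_{n_p}$. Then $r=n_pn_y$. Write $\mathcal A=\mathcal A_0+\sum_lp^{(l)}\mathcal A_l$, expand $\mathcal B$ likewise, and put

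$$
M(\sigma)=\begin{bmatrix}\mathcal A_0(\sigma)&\mathcal B_0(\sigma)\\\vdots&\vdots\\\mathcal A_{n_p}(\sigma)&\mathcal B_{n_p}(\sigma)\end{bmatrix}.
$$

For $\sigma\ne0$, the right kernel of $S(\sigma)$ consists of the pairs $(x,u)$ with

$$x=(\sigma^{-1}y,\dots,\sigma^{-n_a}y,\sigma^{-1}u,\dots,\sigma^{-n_b+1}u),\qquad M(\sigma)(y,-u)=0.$$

Both matrices have $n_u-r$ more columns than rows, so their left kernels have equal dimension. For a SISO model with $n_p=1$, the nonzero scheduling zeros are the roots of $\mathcal A_0\mathcal B_1-\mathcal A_1\mathcal B_0$.

**Corollary 12.** Let $n_pn_y\le n_u$ and fix any $n_a\ge1$, $n_b\ge2$. For almost every affine model, (4) holds for every compact $\mathbb P$.

*Proof.* Let $M'$ consist of the first $n_y+r$ columns of $M$, regarded as polynomials in $z=\sigma^{-1}$. Its first $n_y$ columns have degree at most $n_a$ and constant term $[I\;\;0]^\top$. Its other columns have degree at most $n_b-1$. There are no further constraints. Hence $d=\det M'$ has degree at most $\ell=n_yn_a+r(n_b-1)$.

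Consider the polynomial map from models to the coefficients of $d$. Take a diagonal $M'$ with pairwise coprime entries $m_i$ of maximal degree and $m_i(0)=1$. The derivative in diagonal directions is

$$
(e_i)_i\mapsto d\sum_ie_i/m_i,\qquad\deg e_i\le\deg m_i,\quad e_i(0)=0\ \text{ for }i\le n_y.
$$

By partial fractions, its image contains every polynomial of degree at most $\ell$. The conditions $e_i(0)=0$ are met by moving constants into the last summand. The map is therefore a submersion outside a proper algebraic set, and preimages of null sets are null.

Almost every real polynomial of degree at most $\ell$ has $\ell$ simple nonzero roots. Near such a polynomial, local coordinates are given by the leading coefficient, the real roots, and the moduli and arguments of the roots in the upper half-plane. So, almost everywhere, only conjugate roots share a modulus, and no nonreal root has its argument in $\pi\mathbb Q$.

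The nonzero scheduling zeros form a conjugation-invariant subset of the reciprocals of these roots. Almost every model is thus regular and nonresonant. Neither property involves $\mathbb P$, and Theorem 11 applies. ∎

**Corollary 13.** Let $\mathbb P$ be a compact semialgebraic set described over $\mathbb Q$.

1. Given a regular decomposition (7) with rational matrices and polynomials $\delta_a$ over $\mathbb Q$, complete reachability is decidable, and $\rho_*$ is a computable algebraic number.
2. Complete reachability is decidable for all affine SISO models with rational coefficients and $n_p=1$.

*Proof.* The scheduling zeros are computable algebraic numbers. By Kronecker's theorem, $T_\rho$ is the subset of the torus on which all multiplicative relations among the entries of $\omega$ hold. A basis for the multiplicative relations among given nonzero algebraic numbers is computable [14]. Definition 7 and well-posedness are therefore explicit first-order statements over the reals, and these are decidable [15]. Theorem 8 gives the first claim.

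For the second claim, only the case $\mathcal A_0\mathcal B_1-\mathcal A_1\mathcal B_0\equiv0$ remains. Then $\mathcal B/\mathcal A$ does not depend on $p$. If the model is frozen reachable, $\mathcal A$ and $\mathcal B$ are coprime polynomials in $\sigma^{-1}$, and $\mathcal A$ has constant term $1$. Their ratio determines them, so the model is time-invariant on $\mathbb P$ and completely reachable. In this case complete reachability thus equals frozen reachability, which is a first-order statement. ∎

**Remark 14.** Lemmas 4 and 5 and Theorems 8 and 11 use only the pair $(\mathcal F,\mathcal G)$. They hold for any LPV state-space model of the form (7), with well-posedness read as full row rank of $[\mathcal F\;\;\mathcal G]$ on $\mathbb P$. Transposition gives the corresponding criteria for complete observability.

## 5 Limits of the Frozen Test

This section establishes C2 and completes C3.

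**Theorem 15.** Fix $n_y,n_u,n_p,n\ge1$ and consider affine models with $n_a=n_b-1=n$.

1. If $n_p<n_u$, or if $n_p=n_u$ and $n_y=1$, then for almost every model, (4) holds for every compact $\mathbb P$.
2. In all other cases, for $\mathbb P=[-1,1]^{n_p}$, there is a nonempty open set of models with $\rho_{\rm fr}<1<\rho_*$.

*Proof of 1.* The case $n_p=n_u$, $n_y=1$ follows from Corollary 12. Let $n_p<n_u$. It will be shown that almost every model has no infinite hidden trajectory, even when $q_j$ ranges over $\mathbb R^{n_p}$. Lemmas 4 and 5 then give complete reachability and $\rho_*=\rho_{\rm fr}=0$. All dimensions below are those of semialgebraic sets [15].

A trajectory that reaches zero requires $\lambda^\top[A_n(q)\;\;B_n(q)]=0$ for some unit vector $\lambda$ and some $q$. For fixed $(\lambda,q)$ these are $n_y+n_u$ independent linear conditions on the model. The pairs $(\lambda,q)$ form a set of the smaller dimension $n_y-1+n_p$, so these models form a null set.

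For a trajectory that never reaches zero, put

$$
\psi_j=(1,q_j)\otimes\lambda_j,\qquad\Psi_j=(\psi_j,\dots,\psi_{j+n-1}).
$$

Equations (6) take the form

$$
\lambda_{j+n}+\mathbf A\Psi_j=0,\qquad\mathbf B_0\psi_{j+n}+\mathbf B\Psi_j=0,\tag{11}
$$

where the entries of $\mathbf A,\mathbf B_0,\mathbf B$ are exactly the free model coefficients. Since $\xi_n\ne0$, also $\Psi_0\ne0$.

Let $s\ge1$ be the first index for which $\Psi_s=\sum_{i<s}c_i\Psi_i$ with some $c\in\mathbb R^s$. Then $s\le n(n_p+1)n_y$ and

$$
\psi_{s+l}=\sum_{i<s}c_i\psi_{i+l},\qquad0\le l<n.
$$

So the data $(\psi_0,\dots,\psi_{s-1},c)$ determine $\psi_0,\dots,\psi_{s+n-1}$ polynomially. Each $\psi_i$ lies in a cone of dimension at most $n_y+n_p$. After scaling $(\psi_0,\dots,\psi_{s-1})$ to unit norm, the data range over a set of dimension at most $s(n_y+n_p+1)-1$.

The vectors $\Psi_0,\dots,\Psi_{s-1}$ are independent. For fixed data, equations (11) with $0\le j<s$ therefore impose $s(n_y+n_u)$ independent affine conditions on the model. The models that arise have codimension at least

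$$
s(n_u-n_p-1)+1\ge1.
$$

The union over the finitely many values of $s$ is a null set.

*Proof of 2.* If $n_y=1$ and $n_p>n_u$, start from

$$
y_k=a(p_k)y_{k-1}+p_k^{(1)}u_k+u_{k-1},\qquad a(p)=4p^{(1)}+p^{(2)}.\tag{12}
$$

If $n_y\ge2$ and $n_p\ge n_u$, start from the following model with scalar $p$:

$$
y_k=\begin{bmatrix}8p_k&-3\\0&4p_k\end{bmatrix}y_{k-1}+\begin{bmatrix}p_k\\-1\end{bmatrix}u_k.\tag{13}
$$

To reach the given dimensions, multiply each further input by its own new scheduling variable and add it, without delay, to the first output equation. Set all remaining coefficients to zero. This padding preserves coprimeness.

Coprimeness of (12) can fail only if $4(q^{(1)})^2+q^{(1)}q^{(2)}+1=0$, which is impossible for $|q^{(2)}|\le1$. In (13), an annihilator of the input vector is a multiple of $(1,q)$. It is a left eigenvector only if $4q^2-3=8q^2$, which is also impossible. Hence $\rho_{\rm fr}=0$ for both padded models. By compactness, the absence of frozen unreachable eigenvalues with $|\sigma|\ge1$ persists under small changes of the coefficients.

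Now alternate between two points $q,q'$. Suppose that $\mathcal F(q')^\top\mathcal F(q)^\top$ has a simple real eigenvalue $\chi\neq0$ with eigenvector $\xi_0$. This vector generates a hidden trajectory of growth rate $\sqrt{|\chi|}$ if the $2n_u$ equations

$$
\mathcal G(q)^\top\xi_0=0,\qquad\mathcal G(q')^\top\mathcal F(q)^\top\xi_0=0\tag{14}
$$

hold. For the padded models, the product is block triangular. Its diagonal blocks are $A_1(q')^\top A_1(q)^\top$ and nilpotent matrices. Up to nonvanishing smooth factors, (14) is as follows near the indicated points.

- For (12), $\chi=a(q)a(q')$, and the first input gives
$$q'^{(1)}a(q)+1=0,\qquad q^{(1)}a(q')+1=0.$$
A solution is $q=(\frac12,0)$, $q'=(-\frac12,0)$, with $\chi=-4$. The Jacobian in $(q^{(2)},q'^{(2)})$ is $\operatorname{diag}(-\frac12,\frac12)$.

- For (13), the nonzero eigenvalues are $\chi=64qq'$ and $16qq'$. The eigenvector for $\chi$ has $\lambda_0=\big(1,-(2q+q')/(4qq')\big)$. The first input gives
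$$4q^2q'+2q+q'=0,\qquad4qq'^2+2q'+q=0.$$
A solution is $q=\frac12$, $q'=-\frac12$, with $\chi=-16$ and Jacobian $\left[\begin{smallmatrix}0&2\\2&0\end{smallmatrix}\right]$.

- Each further input requires its own scheduling variable to vanish in $q$ and in $q'$.

Set unused scheduling variables to zero. Then (14) has a solution in the interior of $\mathbb P^2$ at which its Jacobian in $(q,q')$ has rank $2n_u$. A simple eigenvalue and its normalized eigenvector depend smoothly on the matrix. By the implicit function theorem, every nearby model has a solution with $|\chi|>1$, and Lemma 5 gives $\rho_*>1$. ∎

The two cases in part 1 differ in nature. For $n_p<n_u$, cancellations almost never occur. For $n_p=n_u$ and $n_y=1$, frozen cancellations can survive perturbation of the model, but time variation almost never adds to them. Table 1 collects the results.

**Table 1.** Affine models with equal lags on $\mathbb P=[-1,1]^{n_p}$.

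| | $n_y=1$ | $n_y\ge2$ |
|---|---|---|
| $n_p<n_u$ | almost always completely reachable | almost always completely reachable |
| $n_p=n_u$ | frozen tests almost always exact | $\rho_{\rm fr}<1<\rho_*$ on an open set |
| $n_p>n_u$ | $\rho_{\rm fr}<1<\rho_*$ on an open set | $\rho_{\rm fr}<1<\rho_*$ on an open set |

If nonconvex scheduling sets are allowed, as in Corollary 13, a second scheduling variable rules out every algorithmic test for SISO models.

**Theorem 16.** For the fixed SISO model

$$
y_k=y_{k-1}-p_k^{(2)}u_k+2p_k^{(1)}u_{k-1}+p_k^{(1)}u_{k-4},\tag{15}
$$

with $\mathbb P\subset\mathbb R^2$ given as a finite union of closed segments with rational endpoints, both complete reachability and the inequality $\rho_*<1$ are undecidable.

*Proof.* The model is well-posed, and along a hidden trajectory $\lambda_{j+1}=\lambda_j$. On an infinite one this constant is nonzero, because otherwise $\xi_4=0$. By (6), an infinite hidden trajectory exists exactly when some sequence in $\mathbb P$ satisfies

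$$
q_j^{(2)}=2q_{j-1}^{(1)}+q_{j-4}^{(1)},\qquad j\ge4.\tag{16}
$$

If so, $\rho_*=1$. If not, the realization is completely reachable and $\rho_*=0$.

Hooper [16] proved that it is undecidable whether a Turing machine runs forever from some state and some infinite tape content. This problem is reduced to (16), using the customary encoding of half-tapes by real numbers [17]. The machine may be assumed to have at least one instruction.

*Encoding the tape.* Let the alphabet be $\{0,\dots,m-1\}$ and put $g_a(x)=(x+2a)/(2m)$. The intervals $g_a([0,1])$ are disjoint subsets of $[0,1]$. A half-tape $a_1a_2\dots$ is encoded by $\lim_i g_{a_1}\circ\dots\circ g_{a_i}(0)$. Conversely, any $x\in[0,1]$ is decoded by reading off these maps successively, continuing with zeros once a gap is reached. Then $g_a(x)$ decodes to $a$ followed by the decoding of $x$.

A *move* $\tau$ consists of an instruction and a choice of the symbol $a'$ to be scanned next. Another move *follows* $\tau$ if its instruction is the one for the new state and the symbol $a'$. Suppose that $\tau$ writes $e$ and goes right. Its pairs of old and new values for the left and right half-tapes form the segments

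$$
\Gamma_{\tau,0}=\{(x,g_e(x)):x\in[0,1]\},\qquad\Gamma_{\tau,2}=\{(g_{a'}(x),x):x\in[0,1]\}.
$$

For a move to the left, the two are exchanged. By encoding and decoding, an infinite run exists exactly when there are moves $\tau_i$, each following its predecessor, and numbers $X_i,Y_i$ with

$$
(X_{i-1},X_i)\in\Gamma_{\tau_i,0},\qquad(Y_{i-1},Y_i)\in\Gamma_{\tau_i,2}.\tag{17}
$$

*The scheduling set.* Put $\Gamma_{\tau,1}=\Gamma_{\tau,3}=[0,2]\times\{0\}$. Give each label $\ell=(\tau,\phi)$, with phase $\phi\in\{0,1,2,3\}$, its own number $N_\ell\in\{4,4^2,4^3,\dots\}$. Say that $(\tau,\phi-1)$ *precedes* $(\tau,\phi)$ for $\phi\ge1$, and that $(\tau',3)$ precedes $(\tau,0)$ if $\tau$ follows $\tau'$. Let $\mathbb P$ be the union of the segments

$$
\{(N_\ell+x,\ 2N_{\ell'}+N_{\ell''}+w):(w,x)\in\Gamma_\ell\}
$$

over all labels $\ell,\ell',\ell''$ such that $\ell'$ precedes $\ell$.

Take a solution of (16), and write uniquely $q_j^{(1)}=N_{\ell_j}+x_j$ with $x_j\in[0,1]$. At odd phases $x_j=0$. For a segment containing $q_j$, equation (16) becomes

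$$
2N_{\ell'}+N_{\ell''}+w=2N_{\ell_{j-1}}+N_{\ell_{j-4}}+2x_{j-1}+x_{j-4}.
$$

All $N_\ell$ are multiples of $4$, and both remainders lie in $[0,3]$. Hence $w=2x_{j-1}+x_{j-4}$. Uniqueness of binary expansions then gives $\ell'=\ell_{j-1}$. So, after the initial terms, the phases cycle and the moves follow one another. At even phases $x_{j-1}=0$, which gives $(x_{j-4},x_j)\in\Gamma_{\ell_j}$. This is (17).

Conversely, given (17), use the labels $(\tau_i,0),\dots,(\tau_i,3)$ with the values $X_i,0,Y_i,0$ to define $q^{(1)}$. Define $q^{(2)}$ by (16). After the first four terms are discarded, this is a solution in $\mathbb P$. ∎

## 6 Examples

Three affine SISO models with $\mathbb P=[-1,1]$ show why nonresonance, the torus in (9), and preview are needed.

### 6.1 A resonance

For rational $\varepsilon\in[0,1)$, consider

$$
y_k=4p_ky_{k-1}+(p_k+\varepsilon)u_k+u_{k-1}.
$$

The model is frozen reachable, because $B_1=1$ and $4q(q+\varepsilon)+1>0$. Its nonzero scheduling zeros solve $\sigma^2+4\varepsilon\sigma+4=0$. They are $2e^{\pm\mathrm i\theta}$ with $\cos\theta=-\varepsilon$, and both are unstable.

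A rational cosine of a rational multiple of $\pi$ is $0$, $\pm\frac12$ or $\pm1$. Theorem 11 therefore gives complete reachability and $\rho_*=0$ for every $\varepsilon\notin\{0,\frac12\}$.

By (6), hidden signals obey $q_{j+1}=-\varepsilon-1/(4q_j)$. For $\varepsilon=0$ this map has the cycle $(\frac12,-\frac12)$, and for $\varepsilon=\frac12$ it has the cycle $(\frac12,-1,-\frac14)$. In both cases $\rho_*=2$.

As $\varepsilon\to0$, the orbit of $\frac12$ stays in $\mathbb P$ for arbitrarily many steps. The reachability horizon $N$ thus admits no bound in terms of the model order alone.

### 6.2 A cancellation that no periodic signal reveals

With $z=\sigma^{-1}$, put

$$
R=1-z^2+p\left(\tfrac{19}8+\tfrac{103}{20}z+\tfrac{19}8z^2\right),\quad
\mathcal B=\tfrac18-\tfrac{47}{100}z+\tfrac18z^2+p(1-z^2),\quad
\mathcal A=\tfrac{64}{45}\left(R-\tfrac{19}8\mathcal B\right).
$$

This is a well-posed second-order model. Let $\cos\theta=\frac35$ and $\sin\theta=\frac45$. Substitution shows that (6) is solved by

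$$
\lambda_j=5\cos j\theta+\cos3j\theta,\qquad q_j=\frac{\sin2j\theta}{2+\cos2j\theta},\qquad \mu_j=q_j\lambda_j=\sin j\theta+\sin3j\theta.
$$

So the realization is not completely reachable. Since $\det M$ is a nonzero polynomial of degree at most four in $z$, the nonzero scheduling zeros are exactly $e^{\pm\mathrm i\theta}$ and $e^{\pm3\mathrm i\theta}$, all simple. Their kernel vectors have the nonreal ratios $\mu/\lambda=\mp\mathrm i/5$ and $\mp\mathrm i$.

Suppose that a signal of period $T$ had an infinite hidden trajectory. It would then have a nonzero complex solution with $\zeta_{j+T}=\chi\zeta_j$, and $\chi\ne0$ by well-posedness. The four zeros have distinct $T$-th powers, so this solution involves only one of them. Then $\mu_j/\lambda_j$ is nonreal, contradicting $\mu_j=q_j\lambda_j$. The model is therefore reachable along every periodic signal, and tests on periodic signals cannot replace (9).

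### 6.3 The need for preview

The model $y_k=2p_ky_{k-1}+u_{k-1}$ is frozen reachable, regular, and has no nonzero scheduling zeros. Hence $\rho_*=0$.

If $u_{k-1}$ must be chosen before $p_k$ is known, one of the choices $p_k=\pm1$ gives $|y_k|\ge2|y_{k-1}|$. No controller without preview stabilizes this completely reachable model.

## 7 Conclusion

When the scheduling channels are regular, all losses of reachability of the direct realization are governed by one autonomous time-invariant system. This gives an exact test. Without resonance, it shows that the frozen conditions of [1], imposed at every point, guarantee complete reachability and arbitrary decay rates with finite preview, at any scheduling rate.

For affine models with equal lags, the frozen tests are almost always exact precisely when $n_p<n_u$, or $n_p=n_u$ and $n_y=1$. The shortest preview that achieves a given rate is not determined here.
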